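# A Normality Dichotomy for the Fixed-Bandwidth Outer Product of Gradients in Binary Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward methods of sufficient dimension reduction are valued because they need no linearity condition. Their theory lets the bandwidth tend to zero, but the weighted outer product of gradients (wOPG) of Kang and Shin (2022) is run with a bandwidth that does not. We determine for which predictor distributions this works. We consider the logistic loss, Gaussian smoothing weights, class probabilities in $(0,1)$, predictors with a density on $\mathbb R^p$, and slopes averaged over a ball.

For normal predictors, the population wOPG matrix spans the central subspace at every bandwidth. For every other density, every bandwidth and every $2\le d\le p-1$, the worst-case angle between its leading eigenspace and a $d$-dimensional central subspace is at least $45^\circ$. It is $90^\circ$ if the density is spherically symmetric about the center of the ball.

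The worst case allows weak directions, and we find how weak. For smooth models and a density that is smooth and positive near the ball, the subspace bias at a small bandwidth $s$ is $O(s^4/\sqrt{\nu_d})$, where $\nu_d$ is the smallest nonzero eigenvalue of the exact gradient matrix. If $p\ge3$ and the log-density is not quadratic on the ball, the threshold $\nu_d\asymp s^8$ is sharp already for $d=2$.

**Keywords:** characterization of normality, dimension reduction, gradient learning, linearity condition, smoothing bias

## 1. Introduction

Let $Y\in\{-1,1\}$ be a class label and $X\in\mathbb R^p$ a predictor. The column space of a matrix $B$ is a dimension reduction subspace if

$$Y\perp X\mid B^\top X. \tag{1}$$

Sufficient dimension reduction aims at the smallest such space, the central subspace $\mathcal S_{Y|X}$, whose dimension we denote by $d$.

Inverse methods rest on the linearity condition, which asks that $E(X\mid B^\top X)$ be affine. Sliced inverse regression (SIR; Li, 1991) needs this condition, and the method of Cook and Weisberg (1991) also needs a constant conditional variance. Since $B$ is unknown, one asks for linearity for every $B$, which amounts to elliptical symmetry (Eaton, 1986).

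Forward methods instead average the outer products of local slopes (Xia et al., 2002; Xia, 2007). Kang and Shin (2022) brought this idea to weighted large-margin classifiers, using the gradient learning criterion of Mukherjee and Wu (2006). Their Theorem 2 states that the exact gradients span $\mathcal S_{Y|X}$ without a linearity condition. Their Theorem 3 and Corollary 5 give consistency for the logistic loss as the bandwidth $s$ tends to zero.

The bandwidth they recommend, a median of sample standard deviations, does not tend to zero. Neither does the median pairwise distance used by Mukherjee et al. (2010). Such choices are natural with ten or twenty predictors, when a small neighborhood contains no data. The method performs well in the simulations of Kang and Shin, all of which have normal predictors.

In this article, we ask how far their guarantee extends to a positive bandwidth. For $p\ge3$, among predictors with a density, it extends to the normal distributions and to no others. In particular, it fails for every non-normal elliptical density, where SIR remains unbiased. The failure concerns the leading eigenvectors, and its worst-case size does not decrease as the density approaches normality. We then let the bandwidth shrink and find the order of the weakest direction that the method resolves.

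The closest earlier results are on the positive side. Li and Duan (1989) showed that a linear fit under a convex loss is unbiased under linearity. Yuan et al. (2025) showed that Gaussian-smoothed gradients span the index space, and they reach that situation by reweighting a known design to a normal one. The normal half of our dichotomy is a short combination of these ideas. Our contribution is the converse. One of its steps, that vanishing third cumulants of the localized design force normality, is the mechanism behind a result of Barnes et al. (2024) on symmetric posteriors. That step shows only that some slopes leave the central subspace, and does not locate the leading eigenvectors.

For small bandwidths, a local linear slope has bias of order $s^2$ (Lu, 1996). Xia (2007) obtained a fourth-order subspace bias by iterating, with smoothing inside the estimated subspace. We show that one step with Gaussian weights already gives fourth order away from the boundary, and we prove matching lower bounds.

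Section 2 states the dichotomy and its consequence for the estimator. Section 3 treats shrinking bandwidths. Section 4 discusses single-index models and the hinge loss, and Section 5 concludes. All proofs are in the Appendix.

## 2. The wOPG Matrix at a Fixed Bandwidth

We first identify the target of the estimator when the bandwidth is held fixed.

### 2.1 Population Version

For $\pi\in(0,1)$, put $w_\pi(1)=1-\pi$ and $w_\pi(-1)=\pi$. Let $\mathcal H_K$ be a reproducing kernel Hilbert space. Given an i.i.d. sample, the wOPG method minimizes

$$\frac1{n^2}\sum_{i,j}\omega_s(x_i-x_j)\,w_\pi(y_i)\,L\big[y_i\{g_0(x_j)+g(x_j)^\top(x_i-x_j)\}\big]+\frac{\lambda_n}{2}\sum_{l=0}^p\theta_l\|g_l\|_{\mathcal H_K}^2 \tag{2}$$

over $g_0\in\mathcal H_K$ and $g=(g_1,\dots,g_p)^\top\in\mathcal H_K^p$. With $\hat g_\pi$ the fitted slope and $\Pi$ a grid of weights, it returns $d$ leading eigenvectors of

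$$\widehat M=\frac1{n|\Pi|}\sum_{\pi\in\Pi}\sum_{i=1}^n\hat g_\pi(x_i)\hat g_\pi(x_i)^\top .$$

Write $\sigma(t)=1/(1+e^{-t})$. We take $p\ge2$ and assume the following.

**(A1)** $X$ has a Lebesgue density $\rho$, and $q(x)=P(Y=1\mid X=x)$ lies in $(0,1)$. We write $q=\sigma(f)$.

**(A2)** $L(t)=\log(1+e^{-t})$ and $\omega_s(x)=s^{-p}e^{-|x|^2/(2s^2)}$. The grid $\Pi\subset(0,1)$ is finite and contains $1/2$.

**(A3)** $\mathcal D$ is a closed ball with $P(X\in\mathcal D)>0$, and $\mu$ is the law of $X$ given $X\in\mathcal D$.

Condition (A2) describes the wOPG-LR method of Kang and Shin. Condition (A3) allows trimming. If $X$ has compact support, as their asymptotic theory assumes, we may take $\mathcal D$ to contain it, so that nothing is trimmed.

Let $P_x$ be the law with density proportional to $\omega_s(y-x)\rho(y)$, and let $E_x$ denote expectation when $X\sim P_x$. The population version of the loss in (2) is minimized separately at each $x$, by

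$$(\alpha_\pi(x),\beta_\pi(x))=\operatorname*{argmin}_{\alpha,\beta}\;E_x\big[(1-\pi)\,q\,L(t)+\pi(1-q)\,L(-t)\big],\qquad t=\alpha+\beta^\top(X-x). \tag{3}$$

This criterion is strictly convex and coercive, so the minimizer is unique. The population wOPG matrix is

$$M_s=\frac1{|\Pi|}\sum_{\pi\in\Pi}\int\beta_\pi\beta_\pi^\top\,d\mu. \tag{4}$$

For a symmetric matrix $M$ with eigenvalues $\nu_1(M)\ge\dots\ge\nu_p(M)$, a *leading $d$-space* is the span of orthonormal eigenvectors for the first $d$ eigenvalues. For a $d$-dimensional subspace $S$ with orthogonal projection $P_S$, define

$$\Delta(M,S)=\min\{\|P_E-P_S\|: E\text{ is a leading $d$-space of }M\}.$$

Here $\|\cdot\|$ is the operator norm. Thus $\Delta$ is the sine of the largest principal angle, with ties resolved in favor of the method.

### 2.2 The Dichotomy

**Theorem 1** *Assume (A1)–(A3) and fix any $s>0$.*

*(i) If $X$ is normal, then $\operatorname{span}(M_s)=\mathcal S_{Y|X}$ for every $q$.*

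*(ii) If $X$ is not normal, then for every $2\le d\le p-1$ and $0<\varepsilon<1/\sqrt2$ there is a polynomial $f$ for which $\mathcal S_{Y|X}$ exists, has dimension $d$, and satisfies*

$$\Delta(M_s,\mathcal S_{Y|X})>1/\sqrt2-\varepsilon .$$

*(iii) If in (ii) the law of $X$ is spherically symmetric about the center of $\mathcal D$, then $\Delta(M_s,\mathcal S_{Y|X})=1$ for that model.*

The theorem puts no smoothness or moment condition on $\rho$. Standardizing $X$ cannot help, because invertible affine maps preserve non-normality. The proof also establishes (ii) and (iii) for local least squares slopes, with $f$ as the regression function.

Spherical designs show why (ii) is more than a statement about bias. There, the central subspace is always invariant under $M_s$ and all spurious eigenvalues are equal. One might expect a true direction, however weak, to rise above them. We show that adding a true direction can *lower* the corresponding eigenvalue, so that the direction is missed entirely.

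The models in (ii) have small log-odds, and their last direction may be weak. Section 3 quantifies the weakness, and Section 4.1 gives a failure with a strong signal.

### 2.3 Consequence for the Estimator

**Theorem 2** *Assume (A1)–(A3), with the support of $X$ contained in $\mathcal D$. Let $K$ be a continuous kernel on $\mathcal D$ with $C^\infty(\mathcal D)\subset\mathcal H_K$, for example a Matérn kernel. In (2), use fixed $\theta_l>0$, a bandwidth $\hat s=s+O_P(n^{-1/2})$ with $s>0$, and $\lambda_n\to0$ with $\sqrt n\lambda_n\to\infty$. Then $\widehat M\to M_s$ in probability.*

The median of the predictors' sample standard deviations is such a bandwidth. A compactly supported law is never normal, which gives the following.

**Corollary 3** *For every design and tuning as in Theorem 2, and every $2\le d\le p-1$, there is a model with polynomial log-odds and a $d$-dimensional central subspace such that*

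$$P\{\Delta(\widehat M,\mathcal S_{Y|X})>0.7\}\to1 .$$

These models satisfy conditions (C3) and (C4) of Kang and Shin, and the design can be any that satisfies their (C1) and (C2). With this tuning, therefore, no design covered by their theory allows a fixed bandwidth for all models.

## 3. Shrinking Bandwidths

We now ask how quickly the defect disappears as $s\to0$. We exclude boundary effects by one more condition.

**(A4)** $\rho$ is positive and infinitely differentiable on a closed ball $\mathcal D'$ whose interior contains $\mathcal D$.

Let $M_0=\int\nabla f\nabla f^\top d\mu$ be the matrix of exact gradients. Let $\mathcal F_d(R)$ consist of the functions $f(x)=F(B^\top x)$, $B\in\mathbb R^{p\times d}$, such that

$$\|f\|_{C^{4p+25}(\mathcal D')}\le R\qquad\text{and}\qquad\nu_d(M_0)>0 .$$

We have not tried to minimize the order of smoothness. For these models $\mathcal S_{Y|X}=\operatorname{span}(B)$, since under (A4) every dimension reduction subspace contains $\nabla f(x)$ for $x\in\mathcal D$.

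**Theorem 4** *Assume (A1)–(A4) and fix $R>0$.*

*(i) There are $C,s_0>0$ such that, for all $s\le s_0$, $d<p$ and $f\in\mathcal F_d(R)$, every leading $d$-space $E$ of $M_s$ satisfies*

$$\|P_E-P_{\mathcal S_{Y|X}}\|\le C\,s^4/\sqrt{\nu_d(M_0)} .$$

*(ii) Suppose that $p\ge3$ and that $\log\rho$ is not a polynomial of degree at most two on $\mathcal D$. For every $\varepsilon>0$ there is $c>0$ such that, for each sufficiently small $s$, some $f\in\mathcal F_2(R)$ has*

$$\nu_2(M_0)\ge cs^8\qquad\text{and}\qquad\Delta(M_s,\mathcal S_{Y|X})>1/\sqrt2-\varepsilon .$$

*(iii) If $\int\nabla^3\log\rho\,d\mu\ne0$, then for some fixed $f\in\mathcal F_1(R)$ the ratio $\Delta(M_s,\mathcal S_{Y|X})/s^4$ has a positive limit as $s\to0$.*

Parts (i) and (ii) place the resolution limit at $\nu_d\asymp s^8$. Part (iii) shows that the exponent four cannot be raised even for a fixed model.

The gain over the usual $s^2$ has a simple cause. The component of the slope outside the central subspace is a product of the local nonlinearity of $f$ and that of $\nabla\log\rho$, each of order $s^2$. This resembles the small bias property of Newey et al. (2004).

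## 4. Additional Issues

The converse in Theorem 1 leaves out $d=1$ and the hinge loss. We give a result for each.

### 4.1 Single-Index Models

Let $\psi(z)=(35z^4-30z^2+3)/8$ be the fourth Legendre polynomial. On $[-1,1]^p\subset\mathcal D$, consider

$$\rho(x)=2^{-p}\Big\{1+\tfrac12\cos(kx_1)\psi(x_2)\Big\},\qquad q(x)=\tfrac12+\tfrac13\cos(kx_1)+\eta x_1 , \tag{5}$$

where $0<\eta<1/6$. The central subspace is spanned by the first coordinate vector $e_1$.

**Proposition 5** *In model (5), the linearity and constant variance conditions hold, and the population SIR direction is $e_1$. Under (A2), for each $s>0$, the leading eigenvector of $M_s$ is exactly $e_2$ whenever $\eta$ is small enough and $k$ is large enough.*

The covariance of $X$ is $I/3$ for every $k$. The limit of the recommended bandwidth therefore does not depend on $k$ or $\eta$.

### 4.2 The Hinge Loss

For normal predictors, the argument of Li and Duan (1989) gives a minimizer of (3) with slope in the central subspace, also for the hinge loss. This property again characterizes normality.

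**Proposition 6** *Let $X$ have a non-normal density, assume (A3), and fix $s>0$ and $\pi\in(0,1)$. Use Gaussian weights and $L(t)=(1-t)_+$ in (3). There is a measurable single-index model $q(x)=q_0(b^\top x)\in(0,1)$ such that, for all $x$ in a set of positive $\mu$-measure, every minimizer has slope outside $\operatorname{span}(b)$.*

## 5. Concluding Remarks

The logistic wOPG method owes its freedom from design conditions to the limit $s\to0$. At a fixed bandwidth and with $p\ge3$, validity for all models requires normality, which is more than SIR needs for unbiasedness. Simulations with normal predictors cannot reveal this.

Several questions remain. We do not know whether $1/\sqrt2$ in Theorem 1(ii) can always be replaced by $1$. We have not characterized the designs that give the correct leading eigenvector when $d=1$, and Proposition 6 concerns slopes rather than eigenvectors. Theorem 2 does not cover a Gaussian reproducing kernel or data-driven penalties. Theorem 4 concerns population bias and not sampling error.

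## Appendix A. Technical Proofs

### A.1 Preliminaries

**Local laws.** We have $dP_x/dP_0(y)=e^{x^\top y/s^2}/N(x)$, where $N(x)=E_0e^{x^\top X/s^2}$. The law $P_0$ integrates $e^{C|y|}$ for every $C$. Hence $N$ is real analytic, and so is $x\mapsto E_xh(X)$ for any $h$ of polynomial growth. We repeatedly use that a real analytic function vanishing on a set of positive Lebesgue measure vanishes identically.

The mean, covariance and third cumulant tensor of $P_x$ are

$$m=s^2\nabla\log N,\qquad\Sigma=s^4\nabla^2\log N,\qquad\kappa=s^6\nabla^3\log N .$$

Since $\Sigma$ is positive definite, $m$ is injective. Define the local least squares slope and its outer product matrix by

$$\ell_h(x)=\Sigma(x)^{-1}\operatorname{Cov}_x\{X,h(X)\}=s^2\Sigma(x)^{-1}\nabla_xE_xh,\qquad G(h)=\int\ell_h\ell_h^\top d\mu . \tag{6}$$

By analyticity and uniqueness of Laplace transforms,

$$\ell_h=0\ \ \mu\text{-a.e.}\quad\Longrightarrow\quad h(X)\text{ is almost surely constant.} \tag{7}$$

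**First-order condition.** The minimizer in (3) is characterized by

$$E_x r=0,\quad E_x(rX)=0,\qquad r=\Gamma(f,t),\quad\Gamma(a,t)=(1-\pi)\sigma(a)\sigma(-t)-\pi\sigma(-a)\sigma(t). \tag{8}$$

The function $\Gamma$ and all its derivatives are bounded, and its first partial derivatives satisfy $\Gamma_1>0>\Gamma_2$. It vanishes on the line $t=a-\operatorname{logit}\pi$, so $\Gamma_1=-\Gamma_2$ on that line. By the implicit function theorem, $(\alpha_\pi,\beta_\pi)$ is smooth in $x$.

**Linear algebra.** We use three facts.

(F1) The leading $d$-spaces of $M$ are the $d$-dimensional maximizers of $\operatorname{tr}(P_EM)$ (Fan, 1949). By compactness, $\Delta(M,S)$ is therefore lower semicontinuous in $M$.

(F2) If orthogonal projections $P,Q$ commute with a symmetric matrix $A$ and $\|P-Q\|<1$, then $\operatorname{tr}(PA)=\operatorname{tr}(QA)$. Indeed, their restrictions to each eigenspace of $A$ are projections at distance less than one, and so have equal rank.

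(F3) If $\kappa\neq0$ is a symmetric three-tensor and $\Sigma$ is positive definite, then $\kappa[b,b,\cdot]\notin\operatorname{span}(\Sigma b)$ for some $b$. Otherwise the gradient of $\kappa[b,b,b]$ is normal to the connected ellipsoid $b^\top\Sigma b=1$. This cubic form is then constant on the ellipsoid, and being odd it is zero.

### A.2 Proof of Theorem 1

We need four lemmas. The first reduces the problem to least squares.

**Lemma 7** *If $h$ is a polynomial and $f=\eta h$, then $\eta^{-2}M_s\to G(h)$ as $\eta\to0$.*

**Proof** The solution of (8) is smooth in $(\eta,x)$. At $\eta=0$ it is the constant $t=-\operatorname{logit}\pi$. Differentiating (8) there shows that $h-\partial_\eta t$ is orthogonal under $P_x$ to all affine functions. Thus $\beta_\pi=\eta\ell_h+O(\eta^2)$ uniformly on $\mathcal D$, for each $\pi$. ∎

**Lemma 8** *Suppose $X$ is not normal. There is $b$ such that, with $u=b^\top x$, we have $\ell_{u^2}\notin\operatorname{span}(b)$ on a set of positive $\mu$-measure. For this $b$, one of $G(u^2)$ and $G(u^2+u)$ has rank at least two.*

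**Proof** Expanding around the mean gives

$$\ell_{u^2}=2(b^\top m)\,b+\Sigma^{-1}\kappa[b,b,\cdot].$$

If the first claim fails, continuity and (F3) give $\kappa=0$ on the support of $\mu$, and hence everywhere. Then $\log N$ is quadratic and $P_0$ is normal. So $\rho$ is the exponential of a quadratic polynomial, and being integrable it is normal. This is a contradiction.

Now suppose both ranks are at most one. Since $\ell_{u^2+u}=\ell_{u^2}+b$, almost all values of $\ell_{u^2}$ lie both on a line through $0$ and on a line through $-b$. The function $\ell_{u^2}$ is not almost everywhere equal to a constant $c$, by (7) applied to $u^2-c^\top x$. The two lines therefore coincide and equal $\operatorname{span}(b)$, contradicting the first claim. ∎

The next lemma is the main step. Call $(\omega^\top x)^k$ a *ridge monomial*. Ridge monomials span all polynomials. The *compression* of a matrix $A$ to a subspace $T$ is $P_TAP_T$, viewed as an operator on $T$. It is *scalar* if it is a multiple of the identity.

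**Lemma 9**

*(a) For $c\ne0$, the functions $c^\top\ell_h$, with $h$ a polynomial, are dense in $L^2(\mu)$.*

*(b) Let $\dim T\ge2$, and let $h_1$ be a polynomial such that $P_T\ell_{h_1}$ is not $\mu$-a.e. zero. Then for some ridge monomial $h_2$, the compression to $T$ of*

$$G_1=\int(\ell_{h_1}\ell_{h_2}^\top+\ell_{h_2}\ell_{h_1}^\top)\,d\mu$$

*is not scalar.*

**Proof** For $V\in L^2(\mu;\mathbb R^p)$, put $\widehat V(\xi)=\int V(x)e^{i\xi^\top m(x)}d\mu(x)$. Since $m$ is continuous and injective, $\widehat V\equiv0$ implies $V=0$. We first show that

$$\int V^\top\ell_h\,d\mu=0\ \text{ for all polynomials }h\quad\Longrightarrow\quad\xi^\top\widehat V(\xi)=0\ \text{ for all }\xi . \tag{9}$$

Define a compactly supported distribution $\tau$ and a function $\Psi$ by

$$\tau(\varphi)=s^2\int V^\top\Sigma^{-1}\nabla\varphi\,d\mu,\qquad\Psi(y)=\tau\big(x\mapsto e^{x^\top y/s^2}/N(x)\big).$$

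The function $\Psi$ is entire and satisfies $|\Psi(y)|\le Ce^{C|y|}$. By (6) and Fubini's theorem, the hypothesis of (9) says that all moments of the signed measure $\Psi\,dP_0$ vanish. This measure has an entire Fourier transform, so it is zero. As $P_0$ has a density, $\Psi\equiv0$.

Taking $y$ imaginary shows that the distribution $\tau/N$ has Fourier transform zero. Hence $\tau=0$. Now apply $\tau$ to $\varphi=e^{i\xi^\top m}$, whose gradient is $is^{-2}\Sigma\xi\,\varphi$. This proves (9).

For (a), let $v$ be orthogonal to every $c^\top\ell_h$, and apply (9) to $V=vc$. Then $\widehat V(\xi)=0$ whenever $\xi^\top c\ne0$. By continuity $\widehat V\equiv0$, so $v=0$.

For (b), suppose the compression is scalar for every ridge monomial, and hence for every polynomial $h_2$. Put $W=P_T\ell_{h_1}$. For each symmetric $A=P_TAP_T$ of trace zero,

$$0=\operatorname{tr}(AG_1)=2\int(AW)^\top\ell_{h_2}\,d\mu .$$

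By (9), $(A\xi)^\top\widehat W(\xi)=0$. Suppose $P_T\xi\neq0$. Let $e$ be its direction, and let $e'\in T$ be any unit vector orthogonal to $e$. The choices $A=ee^\top-e'e'^\top$ and $A=ee'^\top+e'e^\top$ give $e^\top\widehat W(\xi)=e'^\top\widehat W(\xi)=0$. So $\widehat W(\xi)=0$. By continuity $\widehat W\equiv0$, and $W=0$, a contradiction. ∎

The final step above is the standard Fourier argument behind the trace-free Korn inequality (see Dain, 2006). The last lemma shows that a tie cannot be broken correctly for both signs of a perturbation.

**Lemma 10** *Let $A_\delta=A_0+\delta A_1+O(\delta^2)$ be symmetric $p\times p$ matrices, and let $1\le d<p$. Suppose that $\nu_d(A_0)=\nu_p(A_0)$, and that the compression of $A_1$ to the corresponding eigenspace $T$ is not scalar. Then for every $d$-dimensional $S$,*

$$\limsup_{\delta\to0,\ \delta\ne0}\Delta(A_\delta,S)\ge1/\sqrt2 .$$

**Proof** Let $E_\delta$ be a leading space attaining $\Delta(A_\delta,S)$. Choose $\delta_j\downarrow0$ such that $E_{\pm\delta_j}\to E_\pm$. The leading $d$-spaces of $A_0$ are the $d$-dimensional spaces containing $T^\perp$, and $E_\pm$ are among them. For any such space $E$, (F1) applied to $A_\delta$ and to $A_0$ gives

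$$\delta\operatorname{tr}(P_{E_\delta}A_1)\ge\delta\operatorname{tr}(P_EA_1)-O(\delta^2).$$

Let $A$ be the compression of $A_1$. It follows that $E_\pm=T^\perp\oplus F_\pm$, where $F_\pm$ is a leading $k$-space of $\pm A$ and $k=d-\dim T^\perp$. Note that $1\le k<\dim T$.

Since $A$ is not scalar, its $k$ largest and $k$ smallest eigenvalues have different sums. By (F2), $\|P_{F_+}-P_{F_-}\|=1$. So some unit vector $v$ lies in one of $E_\pm$ and is orthogonal to the other. Then

$$1=|v-P_Sv|^2+|P_Sv|^2\le\|P_{E_+}-P_S\|^2+\|P_{E_-}-P_S\|^2 ,$$

which proves the claim. ∎

**Proof of Theorem 1(i).** Here $P_x=N(m(x),\Omega)$, where $\Omega$ is constant and $m$ is an affine bijection. Let $B$ span the central subspace. Under $P_x$, the conditional expectation of an affine function $t$ given $B^\top X$ is affine in $B^\top X$. By Jensen's inequality it has no larger risk than $t$. Uniqueness gives $\beta_\pi(x)\in\mathcal S_{Y|X}$, so $\operatorname{span}(M_s)\subset\mathcal S_{Y|X}$.

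Let $\bar q$ be the convolution of $q$ with the $N(0,\Omega)$ density. For $\pi=1/2$, equation (8) and Stein's identity give

$$\Omega\nabla\bar q(m(x))=\operatorname{Cov}_x(X,q)=\operatorname{Cov}_x\{X,\sigma(t)\}=\Omega\beta_{1/2}(x)\,E_x\sigma'(t).$$

If $M_sc=0$, then $c^\top\nabla\bar q$ vanishes on a set of positive measure, and hence everywhere. Gaussian convolution is injective, so $q$ is invariant under translation along $c$, up to null sets. Thus $\mathcal S_{Y|X}\subset c^\perp$, which proves the reverse inclusion. ∎

**Proof of Theorem 1(ii).** We first claim that for each $1\le j\le d-1$, some polynomial $h$ in at most $j$ linear forms has $\operatorname{rank}G(h)\ge j+1$. Lemma 8 gives the case $j=1$.

To pass from $j\le d-2$ to $j+1$, we may assume that the rank is exactly $j+1$. Take a basis $c_1,\dots,c_{j+1}$ of the range of $G(h)$ and a nonzero $c$ in its kernel. The functions $c_i^\top\ell_h$ are linearly independent in $L^2(\mu)$, and $c^\top\ell_h=0$. By Lemma 9(a), some ridge monomial $h'$ has $c^\top\ell_{h'}$ outside their span. For small $\delta\neq0$, the $j+2$ functions $c_i^\top\ell_{h+\delta h'}$ and $c^\top\ell_{h+\delta h'}=\delta c^\top\ell_{h'}$ are then independent. This proves the claim.

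Let $h_1$ be the polynomial obtained for $j=d-1$. It depends only on the projection to a space $S_0$ of dimension at most $d-1$, and $G_0=G(h_1)$ has $\nu_d(G_0)>0$. There are two cases.

* If $\nu_d(G_0)>\nu_p(G_0)$, let $c$ be an eigenvector for $\nu_p(G_0)$, and let $S$ be a $d$-dimensional space containing $S_0$ and $c$. Every leading $d$-space is orthogonal to $c$, so $\Delta(G_0,S)=1$.

* If $\nu_d(G_0)=\nu_p(G_0)$, let $T$ be the corresponding eigenspace. Then $\dim T\ge2$, and $P_T\ell_{h_1}\ne0$ because the eigenvalue is positive. Take $h_2=(\omega^\top x)^k$ from Lemma 9(b), and a $d$-dimensional space $S$ containing $S_0$ and $\omega$. Lemma 10 applies to $G(h_1+\delta h_2)=G_0+\delta G_1+\delta^2G(h_2)$.

In both cases we obtain a polynomial $h$ in $P_Sx$ with $\Delta(G(h),S)>1/\sqrt2-\varepsilon$. By (F1), this inequality survives adding a small multiple of $|P_Sx|^2$. So we may assume that $\nabla^2h(0)$ is nonsingular on $S$. By Lemma 7 and (F1), the inequality holds for $M_s$ when $f=\eta h$ and $\eta>0$ is small.

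It remains to check that $S$ is the central subspace. It is clearly a dimension reduction subspace. Let $c$ be orthogonal to another such subspace. By Fubini's theorem, $f$ is constant on a subset of positive length of each line in a positive-measure family of lines parallel to $c$. As $f$ is a polynomial, $c^\top\nabla f\equiv0$. Hence $\nabla^2f(0)c=0$ and $c\perp S$. ∎

**Proof of Theorem 1(iii).** Place the origin at the center of $\mathcal D$. The reflection $2P_S-I$ preserves the law of $X$, the measure $\mu$ and the function $q$. It therefore commutes with $M_s$, and so does $P_S$. If $\Delta(M_s,S)<1$, then (F2) and (F1) show that $S$ is itself a leading space. This gives $\Delta(M_s,S)=0$, contradicting (ii). ∎

### A.3 Proofs of Theorem 2 and Corollary 3

Fix $\pi$, and write (2) as $\widehat{\mathcal E}+\lambda_nJ$. Let $\mathcal E$ be the population loss at bandwidth $s$. Its minimizer $g^*=(\alpha_\pi,\beta_\pi)$ is smooth, and so belongs to $\mathcal H_K^{p+1}$. The set $\mathcal B=\{J\le J(g^*)+1\}$ is bounded in $\mathcal H_K^{p+1}$, hence uniformly bounded and equicontinuous. We have

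$$\sup_{\mathcal B}|\widehat{\mathcal E}-\mathcal E|=O_P(n^{-1/2}). \tag{10}$$

To see this, note that replacing $\hat s$ by $s$ costs $O_P(n^{-1/2})$ and removing the diagonal terms costs $O(1/n)$. The remaining U-statistic is an average, over permutations, of means of $\lfloor n/2\rfloor$ independent terms. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991) apply to each mean. They reduce (10) to the $O(n^{-1/2})$ Rademacher bound for a Hilbert ball with bounded features.

On the boundary of $\mathcal B$, criterion (2) exceeds its value at $g^*$ by at least $\lambda_n-O_P(n^{-1/2})$. By convexity, the minimizer lies in $\mathcal B$ with probability tending to one. Its excess population loss is then at most $\lambda_nJ(g^*)+O_P(n^{-1/2})=o_P(1)$.

The Hessian of the criterion in (3) is uniformly positive definite for $x\in\mathcal D$ and bounded $(\alpha,\beta)$. Also, $E\omega_s(X-x)$ is bounded away from zero on $\mathcal D$. Hence $\hat g_\pi\to\beta_\pi$ in $L^2(\mu)$, in probability. The uniform law of large numbers on $\mathcal B$ now gives $\widehat M\to M_s$.

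Corollary 3 follows from Theorem 1(ii) and (F1), since $0.7<1/\sqrt2$. ∎

### A.4 Proof of Theorem 4

Put $\phi=\log\rho$ and $Z=(X-x)/s$. Under $P_x$, the moments of $Z$ equal standard normal moments up to $O(s)$. Their contribution from outside any fixed neighborhood of $\mathcal D$ is smaller than every power of $s$. These bounds, and those in the next lemma, are uniform over $x\in\mathcal D$ and $f\in\mathcal F_d(R)$.

**Lemma 11** *There is a bounded scalar function $w_x$, vanishing outside $\mathcal D'$, with $|w_x(X)-1|\le Cs(1+|Z|)$ and*

$$\beta_\pi(x)=E_x\{w_x(X)\nabla f(X)\}+\frac{s^4}{2}\sum_{i,j}\partial_{ij}f(x)\,\nabla\partial_{ij}\phi(x)+O(s^5). \tag{11}$$

**Proof** Let $H=\nabla^2f(x)$ and $\gamma=\Gamma_1(f(x),f(x)-\operatorname{logit}\pi)$. Then $\gamma$ is bounded away from zero. Parametrize the affine function as

$$t=f(x)-\operatorname{logit}\pi+s\nabla f(x)^\top Z+s^2(z_0+z_1^\top Z).$$

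For bounded $z=(z_0,z_1)$, Taylor's theorem gives

$$r=\gamma s^2\big(\tfrac12Z^\top HZ-z_0-z_1^\top Z\big)+O\{s^3(1+|Z|)^3\}.$$

This also holds outside $\mathcal D'$, because there $|r|\le1$ and $s|Z|$ is bounded away from zero. With $z^*=(\tfrac12\operatorname{tr}H,0)$, we get

$$s^{-2}E_x\{r\,(1,Z)\}=\gamma(z^*-z)+O(s).$$

The left side is a negative multiple of the gradient of the convex criterion. That gradient points outward on $|z-z^*|=1$ for small $s$. The minimizer therefore lies inside this sphere and satisfies $z=z^*+O(s)$. At the minimizer,

$$r=\tfrac12\gamma s^2(Z^\top HZ-\operatorname{tr}H)+O\{s^3(1+|Z|)^3\}. \tag{12}$$

Let $\chi$ be a smooth cutoff, equal to one near $\mathcal D$ and supported in the interior of $\mathcal D'$. Integration by parts gives

$$E_x(\chi\nabla r)=-E_x\big[\chi r\{\nabla\phi(X)-(X-x)/s^2\}\big]+O(s^5).$$

By (8), $r$ is orthogonal to affine functions. Up to $O(s^5)$, we may therefore replace the term in braces by its Taylor remainder $\tfrac12s^2\nabla^3\phi(x)[Z,Z,\cdot]+O(s^3|Z|^3)$. For standard normal $Z$ and symmetric $A$, we have $E\{(Z^\top HZ-\operatorname{tr}H)Z^\top AZ\}=2\operatorname{tr}(HA)$. With (12), this yields

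$$E_x(\chi\nabla r)=-\tfrac12\gamma s^4\sum_{i,j}H_{ij}\nabla\partial_{ij}\phi(x)+O(s^5).$$

Finally, $\nabla r=\Gamma_1\nabla f-|\Gamma_2|\beta_\pi$. On $\mathcal D'$, both $\Gamma_1$ and $|\Gamma_2|$ equal $\gamma+O\{s(1+|Z|)\}$. Solving for $\beta_\pi$ gives (11) with $w_x=\chi\Gamma_1/E_x(\chi|\Gamma_2|)$. ∎

**Proof of (i).** Write $S=\mathcal S_{Y|X}$ and $\nu=\nu_d(M_0)$. The first term of (11) lies in $S$. Hence $v^\top M_sv\le Cs^8$ for every unit vector $v\perp S$.

We may assume $\sqrt\nu\ge As^4$ for a large constant $A$, since otherwise the claim is trivial. For a unit vector $c\in S$, put $g=c^\top\nabla f$. Its $L^2(\mu)$ norm satisfies $\|g\|_\mu\ge\sqrt\nu$. Expanding $g$ to third order at $x$ in (11) gives

$$|c^\top\beta_\pi(x)-g(x)|\le C\big(s\|g\|_{C^3(\mathcal D)}+s^4\big).$$

The Gagliardo–Nirenberg inequality on a ball (Nirenberg, 1959) states that, for $k>3$,

$$\|g\|_{C^3}\le C\|g\|_{L^2}^{1-\vartheta}\|g\|_{C^k}^{\vartheta},\qquad\vartheta=\frac{3+p/2}{k+p/2}.$$

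With $k=4p+24$ we have $\vartheta\le1/8$, and so $\|g\|_{C^3(\mathcal D)}\le C\|g\|_\mu^{7/8}$. Since $\|g\|_\mu\ge As^4$, it follows that $\|c^\top\beta_\pi\|_\mu\ge\|g\|_\mu/2$ when $A$ is large. Hence $\nu_d(M_s)\ge\nu/4$.

For a leading $d$-space $E$ we have $M_s\succeq\nu_d(M_s)P_E$. Thus $|P_Ev|^2\le4Cs^8/\nu$ for every unit $v\perp S$. As $E$ and $S$ have equal dimension, $\|P_E-P_S\|=\|P_EP_{S^\perp}\|$, and (i) follows. ∎

**Proof of (ii).** By (F3) there is a unit vector $b$ such that

$$\Lambda(x)=P_{b^\perp}\nabla^3\phi(x)[b,b,\cdot]$$

is not identically zero on $\mathcal D$. Put $u=b^\top x$ and $g=a+2u$. For a vector field $V$, let

$$\widetilde V=V-g\,\frac{\int gV\,d\mu}{\int g^2\,d\mu}.$$

We have $\widetilde\Lambda=0$ for at most one value of $a$, and we fix any other value. Consider

$$f=\eta\,(au+u^2+\delta s^4h),\qquad h=(\omega^\top x)^k, \tag{13}$$

where $k\ge1$, $\omega\notin\operatorname{span}(b)$ and $\delta\ne0$ will be chosen independently of $s$. The functions $g$ and $(\omega^\top x)^{k-1}$ are linearly independent, so $\nu_2(M_0)\ge cs^8$. For a small fixed $\eta>0$ and all small $s$, we have $f\in\mathcal F_2(R)$, with central subspace $S=\operatorname{span}(b,\omega)$.

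By (11), uniformly on $\mathcal D$,

$$b^\top\beta_\pi\to\eta g,\qquad s^{-4}P_{b^\perp}\beta_\pi\to\eta V_\delta,\qquad V_\delta=\Lambda+\delta P_{b^\perp}\nabla h .$$

Put $v_s=M_sb/(b^\top M_sb)^{1/2}$, which tends to a positive multiple of $b$. Taking the Schur complement gives

$$M_s=v_sv_s^\top+\eta^2s^8\{Q_\delta+o(1)\},\qquad Q_\delta=\int\widetilde V_\delta\widetilde V_\delta^\top d\mu . \tag{14}$$

Using (F1), compare a leading plane of $M_s$ with $\operatorname{span}(v_s,e)$ for $e\perp b$. This shows that every limit of leading planes is spanned by $b$ and a top eigenvector of $Q_\delta$ on $b^\perp$. With $\omega_\perp=P_{b^\perp}\omega$, we obtain

$$\liminf_{s\to0}\Delta(M_s,S)\ge\Delta\{Q_\delta,\operatorname{span}(\omega_\perp)\},$$

where the right side is computed within $b^\perp$. It remains to make it exceed $1/\sqrt2-\varepsilon$.

If $Q_0$ is not scalar on $b^\perp$, let $\omega\in b^\perp$ be an eigenvector for its smallest eigenvalue, and take $k=1$. The right side equals one at $\delta=0$. By (F1), any small $\delta\ne0$ will do.

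If $Q_0$ is scalar, use that $\widetilde\Lambda\ne0$ and that ridge monomials span a dense subspace of $L^2(\mu)$. There are $k$ and $\omega$ with

$$\zeta=k\int\widetilde\Lambda\,(\omega^\top x)^{k-1}d\mu\ne0 ,$$

and by continuity we may take $\omega\notin\operatorname{span}(b)$. Then

$$Q_\delta=Q_0+\delta(\zeta\omega_\perp^\top+\omega_\perp\zeta^\top)+O(\delta^2).$$

The coefficient of $\delta$ is nonzero. It has nonpositive determinant on a plane in $b^\perp$ containing $\zeta$ and $\omega_\perp$, so it is not scalar. Lemma 10, applied in $b^\perp$ with $d=1$, supplies $\delta$. ∎

**Proof of (iii).** Apply (F3) to $\int\nabla^3\phi\,d\mu$ to find a unit vector $b$ with $\int\Lambda\,d\mu\ne0$. Choose $a$ with $\int g\Lambda\,d\mu\ne0$, and take $\delta=0$ in (13). By (14), the leading eigenvector is $v_s/|v_s|+O(s^8)$. Hence

$$\frac{\Delta\{M_s,\operatorname{span}(b)\}}{s^4}\to\frac{|\int g\Lambda\,d\mu|}{\int g^2\,d\mu}>0 . \qquad ∎$$

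### A.5 Proof of Proposition 5

On $[-1,1]$, the polynomial $\psi$ is even, bounded by one, and orthogonal to $1$, $z$ and $z^2$. So $X_1$ is uniform, and given $X_1$ the other coordinates have mean zero and covariance $I/3$. This gives both design conditions. Also $\operatorname{Cov}\{X,q(X)\}=\eta e_1/3$, so the SIR direction is $e_1$.

Let $k\to\infty$ and $\eta\to0$. By the Riemann–Lebesgue lemma, $\rho$ and $q\rho$ converge weakly on the cube to $2^{-p}$ and $2^{-p}q_\infty$, where

$$q_\infty(x)=\tfrac12+\tfrac1{12}\psi(x_2).$$

Up to normalization, the criterion in (3) is linear in $(\rho,q\rho)$ and locally equicontinuous in $(x,\alpha,\beta)$. It therefore converges locally uniformly to the criterion for the uniform design with class probability $q_\infty$. By strict convexity and coercivity of the limit, the slopes converge uniformly on $\mathcal D$.

In the limit problem, each $P_x$ is a product measure and $q_\infty$ depends only on $x_2$. By Jensen's inequality, every limiting slope is a multiple of $e_2$. For $\pi=1/2$, a zero slope implies $\ell_{q_\infty}(x)=0$ by (8). By (7) this cannot hold almost everywhere. Hence $M_s\to c\,e_2e_2^\top$ with $c>0$.

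For every $k$ and $\eta$, the model is invariant under each sign change $x_j\mapsto-x_j$ with $j\ge2$. So $M_s$ is diagonal, and its second diagonal entry is eventually strictly the largest. ∎

### A.6 Proof of Proposition 6

By Lemma 8, there are $b$ and a point $x_0$ in the support of $\mu$ with $\ell_{u^2}(x_0)\notin\operatorname{span}(b)$. Work under $P_{x_0}$ and put $U=b^\top X$.

The function $E(X\mid U)$ is not affine, since otherwise $\operatorname{Cov}(X,U^2)$ would be parallel to $\Sigma b$. Hence there is $h(U)$ with $|h|\le1/2$, orthogonal to $1$ and $U$, such that $E(hX)\ne0$.

Let $t=U-u_0$, with $u_0$ in the support of $U$. Since $P(|t|=1)=0$, the hinge risk is differentiable at $t$. Its derivative in the direction of an affine function $v$ is $-E(rv)$, where

$$r=(1-\pi)\,q\,1\{t<1\}-\pi(1-q)\,1\{t>-1\}.$$

As $q$ ranges over $(0,1)$, $r$ ranges over $(0,1-\pi)$ where $t<-1$, over $(-\pi,1-\pi)$ where $|t|<1$, and over $(-\pi,0)$ where $t>1$.

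Let $r_0(U)$ equal $-\operatorname{sign}(t)$ on $\{|t|>1\}$. On $\{|t|\le1\}$, let it be the affine function that makes $r_0$ orthogonal to $1$ and $U$. At least one of $r_0$ and $r_0+h$ is not orthogonal to $X$. A small positive multiple of that function lies in the ranges above, and so equals $r$ for some $q=q_0(U)\in(0,1)$.

For this model, $t$ minimizes the risk among affine functions of $U$, but not among all affine functions. So the minimum over $\beta\in\operatorname{span}(b)$ strictly exceeds the unrestricted minimum at $x_0$. The risk is jointly continuous, and it is convex and coercive in $(\alpha,\beta)$, so both minima are continuous in $x$. The strict inequality thus holds on a neighborhood of $x_0$, which has positive $\mu$-measure. ∎
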